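# Wider Catapult Windows and a Sharp Phase Boundary in Quadratic Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent can converge when the learning rate $\eta$ exceeds $2/H_0$, where $H_0$ is the initial neural tangent kernel (NTK). Meltzer, Chen and Liu proved this for quadratic models and two-layer homogeneous nets trained on one datapoint. Their window of learning rates is empty for widely spread spectra, and it closes as the leak of a leaky ReLU tends to zero. In this work we enlarge these windows. Every wide quadratic model with a symmetric spectrum receives an explicit, non-empty window, and every wide leaky ReLU net catapults on all of $2<\eta H_0\le 3$. We then locate the worst-case phase boundary of pure quadratic models with large condition number $\kappa$. It is $\eta H_0=2+(c_*+o(1))/\kappa$, where $c_*\approx2.87$ is the zero of an explicit integral. We prove both convergence below this boundary and divergence for some models above it.

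## 1. Introduction

A linear model trained with the squared loss diverges once $\eta H_0>2$. Lewkowycz et al. (2020) found that wide nets can survive beyond this point. The loss first grows to the order of the width, the NTK drops, and the loss then falls to zero. This regime is the *catapult phase*.

Meltzer, Chen and Liu (2023), henceforth MCL, gave sufficient conditions for this phase by bounding the NTK by a multiple of the weight norm. That bound treats every weight as if it lay in the most strongly curved direction. MCL asked how to weaken the resulting conditions.

We answer this question in the setting of their main result in two ways. First, we show that a definite amount of weight remains in the weakly curved directions, and we subtract it from the norm. This improves their bounds for pure quadratic models, quadratic models with bias, and leaky ReLU nets. Second, we follow the entire catapult of an ill-conditioned model. This gives matching upper and lower bounds on the width of the phase.

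**Notations:** A subscript $t$ is the step of gradient descent, and $0$ marks initialization. We write $\phi^2$ for a squared Euclidean norm and $x_+=\max(x,0)$. The symbols $c'$ and $C'$ denote positive constants that may change between occurrences.

## 2. Related works

The closest work is MCL, whose weight-norm identity and treatment of the bias are our starting point. Exact thresholds are known when the dynamics close in one or two variables. Examples are the linear net (Lewkowycz et al., 2020; Liang and Montúfar, 2025, for arbitrary labels), the quadratic approximation of a ReLU net (Zhu et al., 2024), and a class of phase retrieval problems (Chen et al., 2023). In these single-datapoint models all non-zero eigenvalues of the quadratic form have the same modulus. We allow any number of different moduli.

Unequal eigenvalues appear in Agarwala et al. (2022), whose mode-by-mode recursion we use, and in Zhang and Karbasi (2024). Their convergence theorems concern the edge of stability with two and four parameters, respectively. Gess and Heydecker (2026) study stochastic catapults for linear nets and specially initialized ReLU nets.

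We borrow three further ideas. The decay of layer imbalance under large steps was studied by Wang et al. (2022). The slow oscillation in Appendix C is a form of the self-stabilization of Damian et al. (2023). The equation for $c_*$ is an entry–exit relation, as in the theory of delayed bifurcations (Neishtadt, 1987).

## 3. Critical learning rates

### 3.1 Model definitions

As in Table 1 of MCL, the dataset is $(x,y)=(1,0)$. Thus
$$L=\tfrac12z^2,\qquad \theta_{t+1}=\theta_t-\eta z_t\nabla z(\theta_t),\qquad H=|\nabla z|^2 .$$

**Quadratic models.** Let $z=\phi^T\theta+\frac\zeta2\theta^T\psi\theta$, with $\psi\ne0$ symmetric and $\psi\phi=0$. The model is *pure* if $\phi=0$. We absorb a factor into $\zeta>0$ so that $\|\psi\|=1$.

Let $\lambda_1,\dots,\lambda_n$ be the non-zero eigenvalues and $\theta_i$ the corresponding coordinates. Put $b=\phi^T\theta/|\phi|$, with $b=0$ in the pure model. All other coordinates are inert.

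A *wide* quadratic model is a sequence with $n\to\infty$, $\zeta^2=1/n$ and $\phi^2$ fixed. Its eigenvalues come in $\pm$ pairs, and their empirical law tends to a law $\nu$ with $\nu(\{0\})=0$. We write $\langle f\rangle=\int f\,d\nu$.

**Homogeneous nets.** Let $z=n^{-1/2}\sum_iv_i\sigma(u_i)$, where $\sigma$ has slopes $0<a_-\le a_+$ on the two half-lines and $\sigma(0)=0$. Put $a=a_-/a_+$. Any convention $\sigma'(0)\in[a_-,a_+]$ is allowed. The net is *wide* if $n\to\infty$ with fixed slopes.

Wide models have independent $\mathcal N(0,1)$ initial weights, so $L_0$ is of order one. We say that a wide model **catapults at $h$** if, for $\eta=h/H_0$ and with probability tending to one,
$$\max_tL_t\ge c'n,\qquad \sum_tL_t<\infty,\qquad \sup_t|\theta_t|<\infty .$$

### 3.2 Summary of Results

**Table 1.** Upper ends of the proven windows for $\eta H_0$ in wide models. Every window starts at $2$.

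| Model | MCL | This work |
|---|---|---|
| Pure quadratic | $4\langle\lambda^2\rangle$ | $\dfrac{2\langle\lambda^2\rangle}{\langle\lambda^2/(1+\lambda^2)\rangle}$ |
| Quadratic with bias | $\dfrac{4(\phi^2+\langle\lambda^2\rangle)}{2\phi^2+1}$ | $\dfrac{2(\phi^2+\langle\lambda^2\rangle)}{\phi^2+\langle\lambda^2/(1+\lambda^2)\rangle}$ |
| Homogeneous net | $2(1+a^2)$ | $h_a>3$, see (2) |
| Worst pure model with condition number $\kappa$ | $4/\kappa^2$ | $2+(c_*+o(1))/\kappa$, sharp |

For quadratic models, the condition of MCL is $\eta B<4$, where
$$B=2\phi^2+\zeta^2\Big(\sum_i\theta_{i,0}^2+2b_0^2\Big).$$
Define
$$F_\pm(\ell)=\zeta^2\!\!\sum_{0<\pm\lambda_i\le\ell}\!\!|\lambda_i|(1-\lambda_i^2)\theta_{i,0}^2,\qquad F=\min(F_+,F_-),\qquad \Gamma=\int_{(0,1]}\frac{2\,dF(\ell)}{\ell(1+\ell^2)} .$$

**Theorem 1.** For every quadratic model and every initialization, if $\eta(B-\Gamma)<4$, then the weights stay bounded and $\sum_tL_t<\infty$. A wide quadratic model catapults at every $h$ with
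$$2<h<\frac{2(\phi^2+\langle\lambda^2\rangle)}{\phi^2+\langle\lambda^2/(1+\lambda^2)\rangle}. \tag{1}$$

**Theorem 2.** A wide homogeneous net catapults at every $h$ with
$$2<h<h_a:=\frac{8(1+a^2)}{4-(1-a^2)\left(\frac1{1+a^2}+\frac{7-2a}{5\pi}\right)}. \tag{2}$$
Moreover, $h_a\ge3+3a^4/(1+2a^2)$.

For the last result, let $2\le c\le3$ and define
$$\omega(y)=\frac{\log|1-y|}{y},\qquad Y_c(\tau)=2\tau(c-\tau),\qquad \tau_c=\frac{c+\sqrt{c^2-4}}2,$$
$$I(c)=\int_0^{\tau_c}\omega(Y_c(\tau))\,d\tau .$$
Lemma 3 shows that $I$ has a unique zero $c_*\in(2,3)$. Numerical quadrature gives $c_*\approx2.87$; the proofs do not use this value.

**Theorem 3.** Consider wide pure quadratic models with $1/\kappa\le|\lambda_i|\le1$ for all $i$.

(a) If $c<c_*$ and $\kappa\ge\kappa_0(c)$, every such model catapults at every $h\in(2,2+c/\kappa]$.

(b) If $c>c_*$ and $\kappa\ge\kappa_0(c)$, there are such a model and an $h\in(2,2+c/\kappa)$ for which $\eta=h/H_0$ gives $\liminf_{n\to\infty}\mathbb P(L_t\to\infty)>0$.

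We make three comments.

- The window (1) is never empty. It strictly contains that of MCL unless $\nu$ is concentrated on $\pm1$, where the two agree. For pure models, the window of MCL is empty as soon as $\langle\lambda^2\rangle\le1/2$.
- The window (2) strictly contains that of MCL for every $a<1$. At $a=1$ it gives the optimal value $4$. We do not improve their separate result for ReLU, $a=0$.
- Theorem 3 determines both the order and the constant of the worst-case window. In particular, the endpoint $4$ seen in the first experiment of MCL does not hold for all spectra.

### 3.3 Sketch of a Proof

Let $s_t$ be the rescaled output and $N_t$ the rescaled norm of MCL. Their identity has the form
$$N_{t+1}=N_t+s_t^2(N_t-G_t-4),\qquad 0\le G_t\le N_t. \tag{3}$$
Here $G_t$ measures the weight in weakly curved directions. MCL discard it. We keep part of it in a *reserve*, meaning a sequence $C_t$ with
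$$0\le C_t\le G_t,\qquad C_{t+1}+s_t^2G_t\ge(1+s_t^2)C_t. \tag{4}$$

**Lemma 1.** If (3) and (4) hold and $N_0-C_0<4$, then $\sum_ts_t^2<\infty$ and $N_t$ is bounded.

*Proof.* The quantity $V_t=N_t-C_t\ge0$ satisfies $4-V_{t+1}\ge(1+s_t^2)(4-V_t)$. Hence $\prod_t(1+s_t^2)\le4/(4-V_0)$. Also $N_{t+1}\le(1+s_t^2)N_t$. ∎

Appendix B builds reserves by pairing eigenvalues of opposite signs, or neurons whose output weights have opposite signs.

Theorem 3 has a different mechanism. When $\eta H_0=2+c/\kappa$, the output alternates in sign and its amplitude changes slowly. In the worst case, $s_t^2$ follows the parabola $Y_c$ in a rescaled time.

Over two steps, a weight with $|\lambda|=1$ is multiplied by about $1-s_t^2$. It therefore shrinks while $s_t^2<2$ and grows while $s_t^2>2$. The sign of $I(c)$ decides whether the growth undoes the earlier shrinking. Appendix C proves this, and shows that a weight which recovers can cause divergence.

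## 4. Examples

The table evaluates the upper ends of the windows. The first three rows are models simulated by MCL. We ran no new simulations.

| Model | MCL | Theorems 1 and 2 |
|---|---|---|
| Pure, $\nu$ uniform on $\pm[1/2,1]$ | $2.33$ | $3.27$ |
| Net, $a=3/4$ | $3.125$ | $3.50$ |
| Net, $a=1/2$ | $2.5$ | $3.21$ |
| Net, $a=0.01$ | $2.0002$ | $3.13$ |
| Pure, $\nu$ semicircular on $[-1,1]$ | no window | $3/2+\sqrt2$ |

## 5. Conclusions

Subtracting a reserve from the weight norm gives a catapult window for every wide model considered here. For ill-conditioned pure models, the worst-case width of the phase is asymptotic to $c_*/\kappa$.

We do not claim that (1) or (2) is optimal for a fixed model. In particular, our results leave open whether every leaky ReLU net catapults on all of $(2,4)$. Constructing reserves for several datapoints is another natural problem.

## Appendix A. Early Time Dynamics

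### A.1 Rescaling and Growth of the Loss

Put $w=\sqrt\eta\,\zeta\theta$ and $s=\eta\zeta z$, where for nets we set $\zeta=a_+/\sqrt n$. Then
$$w_{t+1}=w_t-s_t\nabla s(w_t),\qquad |\nabla s|^2=\eta H .$$
In a wide model $L_t=\Theta(n)s_t^2$. Also $s_0\to0$ in probability, and $s_0\ne0$ almost surely. Integrating along one step gives
$$s_{t+1}=(1-k_t)s_t,\qquad k_t=\int_0^1\nabla s(w_t)\cdot\nabla s\big(w_t-rs_t\nabla s(w_t)\big)\,dr .$$

Fix $h>2$ and a small $\epsilon>0$. While $\Sigma_t:=\sum_{j\le t}|s_j|\le\epsilon$, each eigen-coordinate or neuron moves by at most $e^\epsilon-1$ times its initial size. In a net, only neurons within angle $O(\epsilon)$ of the line $u=0$ can change slope. With probability tending to one, these carry an $O(\epsilon)$ fraction of the squared norm.

Hence $k_t=h+O(\epsilon)$ in both classes of models. So $|s_t|$ grows by a factor of at least $h/2$ per step until $\Sigma_t>\epsilon$, and at that time $|s_t|\ge c'$. This proves $\max_tL_t\ge c'n$ in all three theorems.

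### A.2 Limit Orbits

For a pure quadratic model, let $\mu$ be the measure with mass $\lambda_i^2w_{i,0}^2$ at each $\lambda_i$. Its total mass is $h=\eta H_0$. We have $w_{i,t}=P_t(\lambda_i)w_{i,0}$, where
$$P_t(\lambda)=\prod_{j<t}(1-s_j\lambda),\qquad k_t=\int P_t(\lambda)^2\Big(1-\frac{s_t\lambda}2\Big)d\mu,\qquad s_{t+1}=(1-k_t)s_t. \tag{5}$$
In a wide model, $\mu$ converges weakly in probability to $h\lambda^2\nu/\langle\lambda^2\rangle$.

A *limit orbit* of phase $\varphi\ne0$ is a solution of (5), indexed by $t\in\mathbb Z$, with $s_t(1-h)^{-t}\to\varphi$ as $t\to-\infty$.

**Lemma 2.** Fix $h>2$, and consider measures of mass $h$ on $[-1,1]$. Each pair $(\mu,\varphi)$ has a unique limit orbit, which depends continuously on the pair. If $\mu_n\to\mu$, $T_n\to\infty$ and $s_0^{(n)}(1-h)^{T_n}\to\varphi$, then for each $t$ we have $s^{(n)}_{T_n+t}\to s_t$ and $P^{(n)}_{T_n+t}\to P_t$ uniformly on $[-1,1]$.

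*Proof.* While $\Sigma_t$ is small, $|k_t-h|\le C'\Sigma_t$ and $|s_t|$ grows geometrically. Summing the errors gives
$$s_t=\varphi(1-h)^t\prod_{j<t}\frac{k_j-1}{h-1}=\varphi(1-h)^t\big(1+O(|\varphi|(h-1)^t)\big) \tag{6}$$
whenever $|\varphi|(h-1)^t\le c'$. The constants depend only on $h$. This holds for limit orbits, and for ordinary orbits with $\varphi=s_0$.

The shifted sequences therefore have a uniform geometric tail and are bounded at each fixed time. Every subsequential limit is a limit orbit, with uniform convergence of the products. Taking $\mu_n=\mu$ gives existence.

Two limit orbits with the same data satisfy $|k_j-\tilde k_j|\le C'\sum_{i\le j}|s_i-\tilde s_i|$ for very negative $j$. By (6), the finite number $\Delta=\sup_{t\le t_0}|s_t-\tilde s_t|(h-1)^{-t}$ obeys $\Delta\le C'(h-1)^{t_0}\Delta$. It therefore vanishes for very negative $t_0$, which proves uniqueness. Convergence and continuity follow from compactness and uniqueness. ∎

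## Appendix B. Derivations of the Explicit Windows

Put $\Pi_t(\ell)=\prod_{j<t}(1-\ell^2s_j^2)_+$. We will use the elementary inequality
$$\frac{\Pi_{t+1}(\ell)}{1+\ell^2}+s_t^2\,\Pi_t(\ell)\ge(1+s_t^2)\frac{\Pi_t(\ell)}{1+\ell^2}. \tag{7}$$

### B.1 Quadratic Models: Proof of Theorem 1

Let $\hat b=\sqrt\eta\,\zeta b$ and $\hat\phi=\sqrt\eta\,|\phi|$. Then $s=\hat\phi\hat b+\frac12\sum_i\lambda_iw_i^2$. One step sends $w_i\mapsto(1-s\lambda_i)w_i$ and $\hat b\mapsto\hat b-s\hat\phi$. Expanding the squares gives (3) with
$$N=\sum_iw_i^2+2\hat b^2+2\hat\phi^2,\qquad G=\sum_i(1-\lambda_i^2)w_i^2+2\hat b^2,\qquad N_0=\eta B .$$

Take $\ell_+,\ell_->0$ and $\ell=\max(\ell_+,\ell_-)$. With $P_t$ as in (5), we claim that
$$\frac{P_t(\ell_+)^2}{\ell_+}+\frac{P_t(-\ell_-)^2}{\ell_-}\ge\frac2\ell\,\Pi_t(\ell). \tag{8}$$
We may assume that $\ell|s_j|<1$ for all $j<t$. Give $\ell_+$ and $-\ell_-$ probabilities proportional to $1/\ell_+$ and $1/\ell_-$, so that the mean is zero. The concave function $\log(1-s_j\lambda)$ lies above its chord on $[-\ell,\ell]$. Its expectation is therefore at least $\frac12\log(1-\ell^2s_j^2)$. Jensen's inequality gives $\mathbb EP_t^2\ge\Pi_t(\ell)$, and (8) follows.

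For $0<y<F(1)$, let $\ell_\pm(y)=\min\{\ell:F_\pm(\ell)\ge y\}$. Their maximum is the corresponding quantile of $F$. Integrating (8) over $y$ gives
$$G_t\ge\eta\sum_\pm\int\frac{P_t(\pm\ell)^2}{\ell}\,dF_\pm(\ell)\ge\eta\int\frac{2\Pi_t(\ell)}\ell\,dF(\ell).$$
By (7),
$$C_t=\eta\int\frac{2\Pi_t(\ell)}{\ell(1+\ell^2)}\,dF(\ell)$$
is a reserve, and $C_0=\eta\Gamma$. Lemma 1 proves the first assertion.

In a wide model, $B\to2\phi^2+1$ and $H_0\to\phi^2+\langle\lambda^2\rangle$ in probability. Both $F_\pm(\ell)$ converge to $\int_{(0,\ell]}\lambda(1-\lambda^2)\,d\nu$ at its continuity points. Restricting the integral for $\Gamma$ to $\ell>\epsilon$ and then letting $\epsilon\to0$ gives
$$\Gamma\ge\Big\langle\frac{1-\lambda^2}{1+\lambda^2}\Big\rangle-o(1),\qquad B-\Gamma\le2\phi^2+2\Big\langle\frac{\lambda^2}{1+\lambda^2}\Big\rangle+o(1).$$
This proves (1). ∎

### B.2 Homogeneous Nets: Proof of Theorem 2

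Write $(u_i,v_i)$ for the rescaled neurons. A neuron with normalized slope $\alpha\in[a,1]$ moves by
$$(u,v)\mapsto(u-\alpha sv,\ v-\alpha su).$$
Thus (3) holds with $N=\sum_i(u_i^2+v_i^2)$ and $G=\sum_i(1-\alpha_i^2)(u_i^2+v_i^2)$.

For a group of neurons, let $\hat G_t$ be the squared norm of those members that have $u<0$ at time $t$. We construct disjoint groups, each with a sequence $\hat C_t$ satisfying (4) relative to $\hat G_t$. Then $C_t=(1-a^2)\sum\hat C_t$ is a reserve.

**Neurons with $u<-|v|$ initially.** These form one group. The coordinates $p=(u+v)/\sqrt2$ and $q=(u-v)/\sqrt2$ are both negative. Until a step has $a|s|\ge1$, they are multiplied by $1-as$ and $1+as$, and so stay negative. By the arithmetic–geometric mean inequality,
$$\hat G_t\ge W\,\Pi_t(a),\qquad W=2\Big(\sum p_{i,0}^2\sum q_{i,0}^2\Big)^{1/2}.$$
After such a step the bound is trivial. By (7) we may take $\hat C_t=W\Pi_t(a)/(1+a^2)$. The law of large numbers gives $W/N_0\to1/4$.

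**Neurons with $-|v|<u<0$ initially.** These can cross to the other slope. Write $u=r\sinh\beta$ and $|v|=r\cosh\beta$. A step with $\alpha|s|<1$ preserves the sign of $v$ and acts by
$$r^2\mapsto(1-\alpha^2s^2)r^2,\qquad \beta\mapsto\beta-\operatorname{sgn}(v)\operatorname{artanh}(\alpha s).$$
Define the *depth* $d=\max(-\beta,-a\beta)$. For a pair of neurons with opposite signs of $v$, put
$$D=d_1+d_2,\qquad R=\min(r_1^2,r_2^2),\qquad \hat C=\gamma R\,(\sinh D)_+,\qquad \gamma=\frac{7-2a}5 .$$
After a step in which either member has $\alpha|s|\ge1$, set $\hat C=0$ permanently. For $0\le a\le1$, the constant $\gamma$ satisfies
$$2-\gamma(1+a^2)=\tfrac15(1-a)(3+5a-2a^2)\ge0,\qquad \gamma^2+\tfrac56\gamma a=\tfrac{49}{25}+\tfrac7{150}a-\tfrac{13}{75}a^2<2. \tag{9}$$
It suffices to check (4) when $\hat C>0$. Primes denote the next step.

*Case 1: both members have $u<0$.* By convexity and (9),
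$$\hat G\ge2R\cosh D\ge(1+a^2)\hat C .$$
If $a|s|<1$, the two changes in $\beta$ cancel, and $d'\ge-\beta'$ gives $D'\ge D$. Hence $\hat C'\ge(1-a^2s^2)\hat C$. This also holds trivially if $a|s|\ge1$, and (4) follows.

*Case 2: one member has $u\ge0$.* The other has depth at least $D$. With $S=\sinh D$, we obtain
$$\hat G\ge R(1+2S^2)\ge2\hat C+\tfrac a3\gamma R\cosh D. \tag{10}$$
For the second inequality, use $\cosh D\le1+S^2/2$. The resulting polynomial $(2-\gamma a/6)S^2-2\gamma S+1-\gamma a/3$ has negative discriminant by (9).

If $|s|\ge1$, then $s^2\hat G\ge(1+s^2)\hat C$, which gives (4). Suppose that $|s|<1$. We use $d'\ge-\beta'$ on the negative side and $d'\ge-a\beta'$ on the positive side; both apply when $u=0$. Since $\operatorname{artanh}(a|s|)\le a\operatorname{artanh}|s|$, one depth rises by at least $\operatorname{artanh}(a|s|)$ and the other falls by at most $a\operatorname{artanh}|s|$. Therefore
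$$D-D'\le a(\operatorname{artanh}|s|-|s|)\le\frac{as^2}{3(1-s^2)} .$$
Since $R'\ge(1-s^2)R$ and $(\sinh)_+$ is convex and non-decreasing,
$$\hat C'\ge(1-s^2)\hat C-\tfrac a3s^2\gamma R\cosh D .$$
Together with (10), this gives (4).

**Choosing the pairs.** Work in the unscaled initial weights. Cut a large compact subset of the wedge $-v<u<0$ into finitely many small cells. Match the neurons in each cell with those in its mirror image under $v\mapsto-v$. By the law of large numbers, only $o(n)$ of these neurons remain unmatched.

The reserve of a pair is continuous in the two positions, and equals $2\gamma|uv|$ for exact mirror images. For standard Gaussians,
$$\mathbb E\big[|uv|\,\mathbf 1_{-|v|<u<0}\big]=\frac1{2\pi},\qquad \mathbb E[u^2+v^2]=2 .$$
So for any $\epsilon>0$ we can arrange, with probability tending to one, that
$$\frac{C_0}{N_0}\ge\frac{1-a^2}4\Big(\frac1{1+a^2}+\frac\gamma\pi\Big)-\epsilon .$$
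Since $N_0\to2h/(1+a^2)$, Lemma 1 proves (2).

Finally, $\gamma(1+a^2)>\pi/3$, because $\gamma\ge1.08$ for $a\le0.8$ and $\gamma\ge1$ always. Substituting in (2) gives $h_a\ge3(1+a^2)^2/(1+2a^2)$, which is the stated bound. ∎

## Appendix C. Derivation of the Sharp Boundary

Put $\delta=1/\kappa$. We first study limit orbits, and then return to finite width through Lemma 2. Asymptotic notation now refers to $\delta\to0$, uniformly in the measure, the phase and the time.

### C.1 The Constant $c_*$

**Lemma 3.** The function $I$ is continuous and strictly increasing on $[2,3]$, with $I(2)<0<I(3)$. Let $2\le c\le3$, and let $Y\ge0$ be Lipschitz on $[0,\bar\tau]$. Suppose that $Y(0)=0$, $Y'\le2c$, $\max Y\ge2$, and $Y+2\tau^2$ is concave. Then $\int_0^{\bar\tau}\omega(Y)\,d\tau\le I(c)$.

*Proof.* While $Y$ rises, $(Y')^2+8Y$ is non-increasing, so $Y'\le\sqrt{4c^2-8Y}$. The concavity assumption then bounds the time spent above a level $y$ by $\frac12\sqrt{4c^2-8y}$.

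The function $\omega$ is negative on $[0,2)$ and vanishes at $2$. It increases on $[2,9/2]$, since there $y/(y-1)\ge9/7>\log(7/2)\ge\log(y-1)$. Discarding any descent below $2$, we obtain
$$\int\omega(Y)\,d\tau\le\int_0^2\frac{\omega(y)\,dy}{\sqrt{4c^2-8y}}+\frac12\int_2^{c^2/2}\omega'(y)\sqrt{4c^2-8y}\,dy .$$
Equality holds for $Y_c$ on $[0,\tau_c]$, so the right side is $I(c)$. It is continuous, strictly increasing, and negative at $c=2$. Finally,
$$\sqrt8\,I(3)=\int_0^2\frac{\omega(y)\,dy}{\sqrt{4.5-y}}+4\int_0^{\sqrt{2.5}}\omega(4.5-r^2)\,dr .$$
On $[0,2]$ we have $(4.5-y)^{-1/2}\le0.472+0.081y$. Also $\int_0^2\omega=-\pi^2/4$ and $\int_0^2y\,\omega=-2$. So the first term exceeds $-1.33$. The second is at least
$$4\big[\omega(3.5)+(\sqrt{1.5}-1)\,\omega(3)+(\sqrt2-\sqrt{1.5})\,\omega(2.5)\big]>1.36. \qquad ∎$$

### C.2 The Slow Catapult

Let $\mu$ be symmetric and supported on $\delta\le|\lambda|\le1$, with mass $2+e_*$, where $0<e_*\le3\delta$. Along a limit orbit put
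$$e_t=k_t-2,\qquad X_t=s_t^2,\qquad \bar X_t=\sup_{j\le t}X_j,$$
so that $s_{t+1}=-(1+e_t)s_t$. Let $T\le\infty$ be the first time with $X_T<10^{-4}\bar X_T$.

A mode $\lambda$ is *active* at time $t$ if $\lambda^2\bar X_t\le\sqrt\delta$, and *dormant* otherwise. A time $t\le T$ is *regular* if, for all $j\le t$, the modes dormant at time $j$ have mass at most $\delta^5$ under $P_j^2\,d\mu$.

Let $A_t(\lambda)$ and $K_t(\lambda)$ be the even parts in $\lambda$ of $P_t^2$ and $P_t^2(1-s_t\lambda/2)$. Then $k_t=\int K_t\,d\mu$. Set
$$M_t=\int_{\text{active}}\lambda^2K_t\,d\mu .$$

**Lemma 4.** For small $\delta$ and regular $t$, we have $|e_t|\le2e_*$, $X_{t+1}\le5$, and
$$e_t-e_{t+1}=(1+o(1))M_tX_t,\qquad M_t\ge(2-o(1))\delta^2,\qquad M_{t+1}\le M_t. \tag{11}$$

*Proof.* Let $(\mathrm H_t)$ be the following statement:

- for $j\le t$, we have $|e_j|\le2e_*$ and $X_{j+1}\le5$;
- $\sum_{j<t}|e_{j+1}-e_j|\le3e_*$;
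- the sequence $(X_j)_{j\le t+1}$ first rises and then possibly falls.

By (6), it holds for all sufficiently negative $t$. We close an induction in two steps.

*Step 1: regularity and $(\mathrm H_t)$ imply (11).* The signs of $s_j$ alternate, and $X_t\ge c'\bar X_t$. Fix an active $\lambda>0$, and put $\xi_j=\lambda|s_j|$ and $\rho_j=\operatorname{artanh}\xi_j$. Define $\beta_j$ by
$$P_j(\pm\lambda\operatorname{sgn}s_j)^2=A_j(1\pm\tanh\beta_j).$$
Then $\beta_{j+1}=2\rho_j-\beta_j$ and $\beta_{-\infty}=0$, so
$$\rho_j-\beta_j=\sum_{i\ge0}(\rho_{j-2i}-2\rho_{j-2i-1}+\rho_{j-2i-2}).$$
The second differences of $\xi$ are
$$\xi_{i+2}-2\xi_{i+1}+\xi_i=(e_{i+1}-e_i)\xi_{i+1}+e_i(\xi_{i+1}-\xi_i).$$
By $(\mathrm H_t)$, their absolute values up to time $t+1$ sum to $O(\delta\max_i\xi_i)=O(\delta\xi_t)$. The same holds for $\rho$, since $\xi_i=O(\delta^{1/4})$ and $(\xi_{i+1}-\xi_i)^2=O(\delta|\xi_{i+1}-\xi_i|)$.

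Thus $\tanh\beta_j=(1+O(\delta))\xi_t$ for $j=t,t+1$. The exact identities
$$K_j=A_j\big(1-\tfrac12\xi_j\tanh\beta_j\big),\qquad A_{t+1}=A_t\big(1+\xi_t^2-2\xi_t\tanh\beta_t\big)$$
now give
$$K_t=(1+O(\xi_t^2))A_t,\qquad K_{t+1}=\big(1-(1+O(\delta))\xi_t^2\big)K_t. \tag{12}$$

The modes dormant at time $t$ contribute $O(\delta^5)$ to $k_t$ and $k_{t+1}$. Hence $M_t\ge\delta^2(k_t-O(\delta^5))$. If any mode is dormant, then $X_t\ge c'\sqrt\delta$, so $\delta^5=o(M_tX_t)$. Integrating (12) proves the first relation in (11). The last follows from (12), because the active set can only shrink.

*Step 2: if $(\mathrm H_t)$ holds and (11) holds at all $j\le t$, then $(\mathrm H_{t+1})$ holds.* The $e_j$ decrease through time $t+1$, which gives the required shape of $X$. Moreover,
$$M_j(X_{j+1}-X_j)=(2+o(1))\,e_j(e_j-e_{j+1}). \tag{13}$$
Let $t_p$ be the first time with $e_{t_p}\le0$, if there is one. Summing (13) over $j<i$ gives
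$$M_iX_i\le(2+o(1))e_*^2$$
for $i<t_p$, $i\le t+1$. The bound extends to all $i\le t+1$, since $X_{t_p}\le(1+e_*)^2X_{t_p-1}$ and both factors decrease afterwards. So every decrement of $e$ is $O(e_*^2)$.

If $t_p\le t+1$, summing (13) from $t_p$ gives
$$e_{t+1}^2\le(1+o(1))M_{t_p}X_{t_p}+O(e_*^3)\le(2+o(1))e_*^2 .$$
Hence $|e_{t+1}|\le2e_*$ in all cases, and the total variation of $e$ is at most $3e_*$.

It remains to bound $X$. For $0<\lambda\le1$, define a polygon $Y$ through the points $(\tau_j,Y_j)$, where
$$Y_j=\lambda^2X_j,\qquad \tau_j=\delta\sum_{i<j}Y_i. \tag{14}$$
Its mesh is $O(\delta)$, and its slopes $(2e_j+e_j^2)/\delta$ are bounded. They start at $(2+o(1))e_*/\delta$. By (11), successive slopes drop by at least $(4-o(1))(\tau_{j+1}-\tau_j)$. So the domain is bounded and $Y\le6\tau-2\tau^2+o(1)<5$. Taking $\lambda=1$ gives $X_{t+2}\le5$. ∎

We also need a formula valid for every mode. Write $|1-\xi_j|=|1-Y_j|/(1+\xi_j)$. The alternating sum of $\log(1+\xi_j)$ is bounded, because its terms are bounded and first rise and then fall. Thus, for regular $t$,
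$$\log P_{t+1}(\pm\lambda)^2=2\sum_{j\le t,\ \pm s_j>0}Y_j\,\omega(Y_j)+O(1). \tag{15}$$
Here $\log0=-\infty$. Since $2\delta Y_j=(1+o(1))(\tau_{j+2}-\tau_j)$, multiplying (15) by $\delta$ gives a Riemann sum for $\int\omega(Y)\,d\tau$.

### C.3 Convergence: Proof of Theorem 3(a)

The following criterion needs no symmetry, so it applies at finite width.

**Lemma 5.** At some time $t_0$ of an orbit of (5), put
$$g=2-\int P_{t_0}^2\,d\mu,\qquad Q=\int\lambda^2P_{t_0}^2\,d\mu,\qquad x=|s_{t_0}| .$$
If $0<g<1/4$, $x<1/10$ and $x\sqrt Q<g/10$, then $s_t\to0$ geometrically.

*Proof.* We show by induction that $|k_t-(2-g)|\le g/2$ for $t\ge t_0$. If this holds before time $t$, the outputs alternate in sign and contract by a factor of at most $1-g/2$. Therefore
$$\Big|\sum_{t_0\le j<t}s_j\Big|\le x,\qquad \sum_{t_0\le j<t}s_j^2\le\frac{2x^2}g .$$
Using $e^{-u-u^2}\le1-u\le e^{-u}$ for $|u|\le1/10$, we get
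$$1-3x|\lambda|-\frac{4x^2\lambda^2}g\le\Big(1-\frac{s_t\lambda}2\Big)\prod_{t_0\le j<t}(1-s_j\lambda)^2\le1+3x|\lambda| .$$
Integrate against $P_{t_0}^2\,d\mu$. By Cauchy–Schwarz, $|k_t-(2-g)|\le3x\sqrt{2Q}+4x^2Q/g<g/2$. ∎

We may assume $2\le c<c_*$. Let $e_*\le c\delta$. We first show that every $t\le T$ is regular. This is clear for very negative $t$. Suppose that $t<T$ is regular, and let $\lambda>0$ be dormant at time $t+1$.

*If $Y_j\le2$ for all $j\le t$,* every term of the sum in (15) is non-positive. Consider the $\lfloor1/\delta\rfloor$ steps before $Y$ first exceeds $\sqrt\delta$. Since $Y$ grows by a factor of at most $(1+3\delta)^2$ per step, it lies in $[c'\sqrt\delta,\sqrt\delta]$ during them. So (15) is at most $-c'/\sqrt\delta$.

*If some $Y_j>2$,* we claim that (15) is at most $I(c)/(2\delta)$ for small $\delta$. Otherwise take counterexamples with $\delta\to0$. By Arzelà–Ascoli, a subsequence of the polygons (14) converges uniformly to a function $Y$ satisfying the hypotheses of Lemma 3. Replace $\omega$ by its continuous upper bound $\max(\omega,-R)$, pass to the limit in the Riemann sums, and let $R\to\infty$. This gives $I(c)/2\le\int\omega(Y)\le I(c)$, contradicting $I(c)<0$.

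In both cases $P_{t+1}(\pm\lambda)^2\le\delta^5/3$, so $t+1$ is regular.

The time $T$ is finite. Otherwise $X_t$ would eventually be bounded below, and (11) would force $e_t\to-\infty$. Summing (13) over $t_p\le j<T$ gives
$$e_T^2\ge(1-o(1))M_T(X_{t_p}-X_T)\ge9000\,M_TX_T .$$
By (12) and the bound on the dormant mass, the quantities of Lemma 5 at time $T$ satisfy
$$g=|e_T|+O(M_TX_T)=(1+o(1))|e_T|,\qquad Q=(1+o(1))M_T,\qquad x\le\sqrt5/100 .$$
Every limit orbit therefore meets the hypotheses of Lemma 5.

Now fix $\delta$. Take any measures $\mu_n\to\mu$ of mass $h$, and any non-zero $s_0^{(n)}\to0$. Choose $T_n$ with $|s_0^{(n)}|(h-1)^{T_n}\in[1,h-1]$. By Lemma 2, every subsequence of the shifted orbits has a further subsequence converging to a limit orbit.

The hypotheses of Lemma 5 are strict inequalities, so they hold at some time for all large $n$. Then $\sum_t|s_t|<\infty$ and the weights converge. The random data $(\mu_n,s_0^{(n)})$ converge in probability, which proves (a). ∎

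### C.4 Divergence: Proof of Theorem 3(b)

It suffices to treat $h=2+c\delta$ for all $c>c_*$ sufficiently close to $c_*$.

Let $\Phi(\tau)=\int_0^\tau\omega(Y_c)$. On $[0,\tau_c]$ it first decreases and then increases to $I(c)>0$. So it has one positive zero $\tau_*$ there, and $\tau_c-\tau_*\to0$ as $c\downarrow c_*$. We can therefore fix $\tau_a<\tau_*<\tau_b<\tau_c$ with $2<Y_c<9/4$ on $[\tau_a,\tau_b]$.

For $0\le m\le\delta^6$, let $\mu_m$ have mass $m$ at each of $\pm1$ and mass $h/2-m$ at each of $\pm\delta$. Put $p_t=mP_t(1)^2$.

At regular times the modes $\pm\delta$ are active, and $M_t=(2+o(1))\delta^2$. So the slopes of the polygon (14) with $\lambda=1$ drop at rate $4+o(1)$. At regular times, and one step beyond,
$$X_t=Y_c(\tau_t)+o(1). \tag{16}$$
In particular, a regular orbit does not reach $T$ while $\tau_t\le\tau_c$.

**Step 1: removing the mode $-1$.** By (15), the mass at $\pm1$ is $O(m)$ until $X$ exceeds $2$. Every limit orbit therefore stays regular and rises monotonically until then.

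The function $\bar X_0$ is continuous in $(m,\varphi)$. By (6), it is below $1$ for all $m$ when $\varphi<0$ is close to zero. Multiplying $\varphi$ by $(h-1)^2$ shifts time by two. So, by compactness in $m$, there is also a $\varphi<0$ for which $\bar X_0>1$ for all $m$.

We use a standard fact of plane topology. If a continuous function on a rectangle is below $1$ on one side and above $1$ on the opposite side, its level set at $1$ contains a connected set meeting the other two sides.

This gives a connected set $\mathcal C$ of parameters that meets both $m=0$ and $m=\delta^6$. On $\mathcal C$ we have $s_0=-1$, and hence $P_t(-1)=0$ for all $t\ge1$.

**Step 2: recovery of the mode $+1$.** On $\mathcal C$, the value $\tau_0$ tends to the smaller root of $Y_c=1$. While the orbit is regular,
$$\tau_{t+1}-\tau_t=\delta\big(Y_c(\tau_t)+o(1)\big).$$
This is an Euler scheme with a vanishing error. Hence there are odd times $t_a<t_b$, common to all points of $\mathcal C$, at which an orbit that is still regular has $\tau=\tau_a+o(1)$ and $\tau=\tau_b+o(1)$.

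For regular $0\le t\le t_b$, equations (15) and (16) give
$$\delta\log P_{t+1}(1)^2=\Phi(\tau_{t+1})+o(1).$$
The logarithmic singularity does not affect this limit. Indeed, only odd $j$ occur in the sum, and $|X_j-1|\ge c'\delta|j|$ for $|j|\le c'/\delta$.

It follows that $t_a$ is regular throughout $\mathcal C$. There are now two possibilities.

- We have $p_t\le\delta^5$ through time $t_b$. Then $|s_t|<3/2$ on $[t_a,t_b]$. This happens when $m=0$.
- Otherwise, let $t_e\ge t_a$ be the last odd time before $p_t$ first exceeds $\delta^5$. Then $c'\delta^5\le p_{t_e}\le\delta^5$ and $\sqrt2+c'\le s_{t_e}\le3/2$. This happens when $m=\delta^6$, with $t_b-t_e\ge c'/\delta$, because $\Phi>0$ on $(\tau_*,\tau_b]$.

**Step 3: reaching $s=2$.** In the second case, the mass at $\pm\delta$ is $2+O(\delta)$ at time $t_e$. It changes by $O(\delta)$ per step while $s$ is bounded. For $O(\log\frac1\delta)$ such steps, the dynamics are therefore
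$$s\mapsto-s\big(1+p(1-s/2)\big)+O\big(\delta\log\tfrac1\delta\big),\qquad p\mapsto(1-s)^2p. \tag{17}$$

Start at an odd time with $s=y\in[\sqrt2,2]$ and $p\le2$. Call the next two outputs $-x$ and $y^+$. Up to the error in (17) for $x$ and $y^+$,
$$x=y+py\Big(1-\frac y2\Big),\qquad p^+=(1+x)^2(y-1)^2p,\qquad y^+=x+\frac{p^+}2\Big(1-\frac1{(1+x)^2}\Big). \tag{18}$$
Without the errors, these give $y\le x\le y^+$ and $p^+\ge(y^2-1)^2p$. They also give $p^+<3/2$ whenever $y^+\le2$.

Over $O(\log\frac1\delta)$ steps the errors sum to $o(1)$. So, as long as the odd outputs are at most $2$, they stay above $\sqrt2+c'/2$, while $p$ grows geometrically and stays below $2$. Consequently an odd output reaches or exceeds $2$ within $O(\log\frac1\delta)$ steps of $t_e$.

Let $t^*$ be the first odd time in $[t_a,t_b]$ with $s_t\ge2$, or $\infty$ if there is none. It is finite when $m=\delta^6$ and infinite when $m=0$. If $s_{t^*}>2$ whenever $t^*$ is finite, then $t^*$ is locally constant on $\mathcal C$, contradicting connectedness. So some $(m,\varphi)\in\mathcal C$ has $s_{t^*}=2$. Fix this point. It falls under the second case of Step 2, so $m>0$.

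**Step 4: the recovered mass is large.** We claim that $p_{t^*}>0.39$. Otherwise $y-p\ge1.61$ at time $t^*$.

Consider a double step between $t_e$ and $t^*$ with $y^+-p^+\ge1.6$. In (18), the coefficient of $p^+$ in $y^+$ is at most $0.445$. Also $y(1-y/2)\le0.415$ and $p\le p^+$. These bounds give $y\ge1.6-o(1)$.

It follows that $p\le p^+/2.4$ and $y(1-y/2)\le0.321$. Since $0.445+1.321/2.4<1$, we obtain
$$y-p\ge y^+-p^+-O\big(\delta\log\tfrac1\delta\big).$$
Backward induction gives $s_{t_e}\ge1.61-o(1)$, contradicting $s_{t_e}\le3/2$.

**Step 5: escape.** Without its error term, (17) sends
$$(2,p)\mapsto(-2,p)\mapsto(2+4p,\,9p)\mapsto\big((2+4p)(18p^2-1),\ 9p(1+4p)^2\big).$$
For $0.39\le p\le2$, the last output exceeds $6$ and the last mass exceeds $22$. One more step gives an output above $250$ and a mass above $550$. The errors in these four bounded steps are $o(1)$. So at time $t^*+4$,
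$$s>200,\qquad p>500,\qquad r<3, \tag{19}$$
where $r$ is the mass of $P_t^2\,d\mu$ away from $\lambda=1$.

Any orbit of (5) that satisfies (19) diverges. Indeed, while $r\le p/2$,
$$1-k\ge1+p\Big(\frac s2-1\Big)-r\Big(\frac s2+1\Big)\ge3 .$$
Thus $s$ at least triples and $p$ increases. In each step, $r/p$ grows by a factor of at most $\big(\frac{s+1}{s-1}\big)^2$. The product of these factors is below $2$, so $r\le p/2$ holds forever.

**Step 6: finite width.** Fix $\delta$. Take a wide model with eigenvalues $\pm1$ and $\pm\delta$, and with $\nu$ proportional to $\lambda^{-2}\mu_m$. Its four initial masses converge in probability to those of $\mu_m$.

Choose $T_n$ with $(h-1)^{T_n}/\sqrt n\in[1,h-1]$. The inequalities (19) are strict. By Lemma 2, there is an open interval $U$ containing $\varphi$ with the following property. Outside an event of vanishing probability, (19) holds at time $T_n+t^*+4$ whenever $s_0(1-h)^{T_n}\in U$.

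Finally,
$$\sqrt n\,s_0=\frac{\eta}{2\sqrt n}\sum_i\lambda_i(\theta_{i,0}^2-1)$$
converges in law to a non-degenerate Gaussian. The probability that $s_0(1-h)^{T_n}\in U$ is therefore bounded away from zero. This proves (b). ∎
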